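# A Short Convergence Proof for Multi-View Transfer Learning with a Large Margin Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multi-view transfer learning method MVTL-LM of Zhang, He, Liu, Si and Lawrence is trained by a bundle method. Their main theorem states that it reaches precision $\epsilon$ in $O(1/\epsilon)$ steps, with explicit step counts. Known proofs of this rate use a dual line search, weighted averages of cuts, or a separate analysis of a nonlinear recurrence.

This paper gives a proof that needs none of these. Subtracting two consecutive models shows directly that the reciprocal of the gap grows by a constant at every step. The resulting bound has no logarithmic term and does not depend on the starting point. It implies both of the original counts, with their constants, after two corrections to the statement: one to the subgradient bound, and one excluding trivially large $\epsilon$. Examples show that the printed counts are false without these corrections.

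**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization—*Convex programming*

**General Terms:** Algorithms, Theory

**Keywords:** Bundle Method, Convergence Rate, Multi-View Transfer Learning

## 1. INTRODUCTION

Many large margin classifiers are trained by minimizing a quadratic regularizer plus a sum of hinge losses. MVTL-LM [12] is one of them. Its losses are reweighted to account for the difference between a source and a target domain, and its quadratic term penalizes disagreement between two views. The bundle method solves such a problem by keeping the quadratic term and replacing the loss with a maximum of tangent planes, called cuts. It stops when the gap between the best objective value seen and the minimum of this model is at most $\epsilon$.

Although the method is simple, its analyses are less direct. The convergence theorem of MVTL-LM [12, Theorem 3.1] is obtained by substituting constants into a theorem of Teo et al. [11], which contains all of the difficulty. Later primal proofs avoid duality, but need other devices to turn the progress of one step into a rate.

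This paper removes that stage. Let $\epsilon_t$ be the gap, $r$ the length of the next step, and $q$ the increase of the current model along that step. Let $D$ bound the distance between subgradients. The inequalities $\epsilon_{t+1}+q\le\epsilon_t$ and $\epsilon_{t+1}\le Dr$ are known. Our observation is that $q$ can be added to the left side of the second one too. Since $q$ is at least a constant times $r^2$, the step length then cancels from the lower bound on $1/\epsilon_{t+1}-1/\epsilon_t$.

This proves the $O(1/\epsilon)$ rate under exactly the hypotheses of [12] (Theorem 3.1). The explicit counts follow by arithmetic (Theorem 3.2), but they cannot be proved exactly as printed. The proof in [12] uses a constant $R_{max}$ as a bound on the subgradients, while the statement defines it as a bound on only one of their $2n$ summands. We prove the counts under the inequality that the original proof uses. We also prove them with the printed $R_{max}$ when the loss is averaged.

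Section 2 reviews earlier proofs, and Section 3 gives the new one. Section 4 presents the examples that force the corrections, and Section 5 concludes.

## 2. RELATED WORKS

The algorithm is a regularized form of Kelley's cutting-plane method [4]. Its analyses fall into two groups.

### 2.1 Dual Analyses

Smola et al. [10] and Teo et al. [11] pass to the dual of the model problem and bound its progress by a line search. This gives a recurrence of the form $\epsilon_t-\epsilon_{t+1}\ge\frac{\epsilon_t}{2}\min\{1,c\epsilon_t\}$, which is solved in two phases from a bound on the initial gap. Bach [1] obtains related gap bounds by duality with the conditional gradient method. Zhang et al. [13] show that the order $1/\epsilon$ cannot be improved for the bundle method, even with hinge losses.

The proof below has no dual problem and no line search.

### 2.2 Primal Analyses

The same iteration occurs as a run of null steps in proximal bundle methods, where it is analyzed by Liang and Monteiro [7] and by Díaz and Grimmer [3]. Three later arguments are closest to ours. We describe them in our notation, where $\lambda$ is the modulus of strong convexity and $G$ bounds the subgradient norms.

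1. **Implicit recurrence.** Liang and Chen [6, Lemmas 3.1 and 3.2] prove $\epsilon_{t+1}+\lambda r^2/2\le\epsilon_t$ and $\epsilon_{t+1}\le Dr$, hence $\epsilon_{t+1}+c\epsilon_{t+1}^2\le\epsilon_t$. They deduce a count of order $\epsilon^{-1}\log(\epsilon_1/\epsilon)$ and bound $\epsilon_1$ separately.
2. **Dyadic windows.** Liao and Zheng [8] remove the logarithmic factor. They solve a recurrence of the same type for the error of the model minimum, and transfer the rate to a computable error over a window of steps $t+1,\dots,2t$.
3. **Weighted averaging.** The shortest complete proof of the rate that we know is due to Liang [5, Proposition 2.3]. It mixes the old model and the new cut with weights $t/(t+2)$ and $2/(t+2)$, applies Young's inequality, and sums with multipliers $t(t+1)/2$. The result is
$$\epsilon_t\le\frac{2\epsilon_1}{t(t+1)}+\frac{16G^2}{\lambda(t+1)},$$
and another lemma bounds $\epsilon_1$.

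We take from these works the use of quadratic growth at the model minimizer. Tracking the reciprocal of an error is also a standard device. For example, Bădoiu and Clarkson [2] use it for enclosing balls, together with two estimates involving the displacement of the center. What we add is Eq. (3) below, which makes the reciprocals telescope immediately.

## 3. CONVERGENCE OF MVTL-LM

### 3.1 Problem Statement and Notations

There are $n$ source examples with two views $\mathbf x_i^{(1)},\mathbf x_i^{(2)}$, labels $y_i\in\{-1,1\}$ and weights $0\le\beta_i\le B$. There are also $m$ unlabeled target examples with views $\mathbf z_i^{(1)},\mathbf z_i^{(2)}$. Write
$$\tilde{\mathbf x}_i^{(1)}=(\mathbf x_i^{(1)},\mathbf 0),\qquad \tilde{\mathbf x}_i^{(2)}=(\mathbf 0,\mathbf x_i^{(2)}),\qquad \tilde{\mathbf x}_i^-=(\mathbf x_i^{(1)},-\mathbf x_i^{(2)}),$$
and define $\tilde{\mathbf z}_i^-$ likewise. For non-negative parameters $\gamma_1,\gamma_2,C_1,C_2,C$, MVTL-LM minimizes $J=\Omega+R_{emp}$ over $\mathbf w=(\mathbf w^{(1)},\mathbf w^{(2)})$, where
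$$\Omega(\mathbf w)=\sum_{p=1}^2\frac{\gamma_p}{2}\|\mathbf w^{(p)}\|^2+\mathbf w^T\mathbf A\mathbf w,\qquad \mathbf A=C\Big(\sum_{i=1}^n\beta_i\tilde{\mathbf x}_i^-(\tilde{\mathbf x}_i^-)^T+\sum_{i=1}^m\tilde{\mathbf z}_i^-(\tilde{\mathbf z}_i^-)^T\Big),$$
$$R_{emp}(\mathbf w)=\sum_{p=1}^2\sum_{i=1}^nC_p\beta_i\max\{0,\,1-y_i\mathbf w^T\tilde{\mathbf x}_i^{(p)}\}.$$
The constants in the convergence theorem of [12] are
$$\lambda=\min\{\gamma_1,\gamma_2\}+2\sigma_{\min}(\mathbf A),\qquad R_{max}=\max_{p,i}C_p\beta_i\|\tilde{\mathbf x}_i^{(p)}\|,\qquad M=nB(C_1+C_2),$$
where $\sigma_{\min}$ denotes the smallest eigenvalue. That theorem divides by $\lambda$ and $R_{max}$, so both are taken to be positive. By the definition of $\lambda$, the function $\Omega-\frac\lambda2\|\cdot\|^2$ is convex.

### 3.2 Method

**Table 1: The bundle method of [12].** Start from any $\mathbf w_0$ and repeat for $t=1,2,\dots$

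| Step | Operation |
|---|---|
| Subgradient | $\mathbf a_t=-\sum C_p\beta_iy_i\tilde{\mathbf x}_i^{(p)}$, summed over the pairs $(p,i)$ with $y_i\mathbf w_{t-1}^T\tilde{\mathbf x}_i^{(p)}<1$ |
| Cut | $\ell_t(\mathbf w)=R_{emp}(\mathbf w_{t-1})+\langle\mathbf a_t,\mathbf w-\mathbf w_{t-1}\rangle$ |
| Model | $J_t=\Omega+\max_{1\le i\le t}\ell_i$ and $\mathbf w_t=\arg\min J_t$ |
| Gap | $\epsilon_t=U_t-J_t(\mathbf w_t)$, where $U_t=\min_{0\le i\le t}J(\mathbf w_i)$ |

The method stops at the first step $T$ with $\epsilon_T\le\epsilon$. For the analysis, we let the iteration continue past $T$.

Each cut lies below $R_{emp}$ and touches it at the point where it was taken. Hence
$$J_t\le J_{t+1}\le J,\qquad J_{t+1}(\mathbf w_t)=J(\mathbf w_t),\tag{1}$$
so the gaps are non-negative and non-increasing. We also use the usual growth of a strongly convex function around its minimizer:
$$J_t(\mathbf w)-J_t(\mathbf w_t)\ge\tfrac\lambda2\|\mathbf w-\mathbf w_t\|^2.\tag{2}$$
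Indeed, $J_t-\frac\lambda2\|\cdot-\mathbf w_t\|^2$ is convex, and its directional derivatives at $\mathbf w_t$ equal those of $J_t$, which are non-negative. It is therefore also minimized at $\mathbf w_t$.

### 3.3 Theoretical Analysis

#### 3.3.1 Convergence

**THEOREM 3.1.** *Let $D>0$ satisfy $\|\mathbf a_i-\mathbf a_j\|\le D$ for all $i,j$. For every starting point, every $t\ge2$ and every $\epsilon>0$,*
$$\epsilon_t\le\frac{2D^2}{\lambda(t-1)},\qquad\text{and hence}\qquad T\le1+\Big\lceil\frac{2D^2}{\lambda\epsilon}\Big\rceil.$$
*One may always take $D=\sqrt2\,nR_{max}$. In particular, the method converges in $O(1/\epsilon)$ steps.*

PROOF. Fix $t\ge1$ with $\epsilon_{t+1}>0$. Put $r=\|\mathbf w_{t+1}-\mathbf w_t\|$ and $q=J_t(\mathbf w_{t+1})-J_t(\mathbf w_t)$, so that $q\ge\lambda r^2/2$ by Eq. (2). The difference of consecutive models,
$$h=J_{t+1}-J_t=\max\Big\{0,\ \min_{i\le t}(\ell_{t+1}-\ell_i)\Big\},$$
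is non-negative. It is also $D$-Lipschitz, because each $\ell_{t+1}-\ell_i$ is. Since $U_{t+1}\le U_t$,
$$\epsilon_{t+1}+q=U_{t+1}-J_t(\mathbf w_t)-h(\mathbf w_{t+1})\le\epsilon_t-h(\mathbf w_{t+1}).$$
The right side is at most $\epsilon_t$. It is also at most $h(\mathbf w_t)-h(\mathbf w_{t+1})$, since $\epsilon_t\le J(\mathbf w_t)-J_t(\mathbf w_t)=h(\mathbf w_t)$ by Eq. (1). Thus
$$\epsilon_{t+1}+q\le\min\{\epsilon_t,\ Dr\}.\tag{3}$$
In particular $r>0$, and
$$\frac1{\epsilon_{t+1}}-\frac1{\epsilon_t}\ \ge\ \frac1{\epsilon_{t+1}}-\frac1{\epsilon_{t+1}+q}\ =\ \frac{q}{\epsilon_{t+1}(\epsilon_{t+1}+q)}\ \ge\ \frac{\lambda r^2/2}{(Dr)^2}\ =\ \frac{\lambda}{2D^2}.$$
Summing gives $1/\epsilon_t\ge(t-1)\lambda/(2D^2)$ whenever $\epsilon_t>0$, which is the required bound.

Finally, each of the two blocks of $\mathbf a_i-\mathbf a_j$ is a sum of at most $n$ vectors of norm at most $R_{max}$. So $\|\mathbf a_i-\mathbf a_j\|\le\sqrt2\,nR_{max}$. $\square$

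Compared with [5], this proof has no weights to choose, no use of Young's inequality and no estimate of the initial gap. The bound is also smaller: with $D=2G$ it reads $8G^2/(\lambda(t-1))$, which for $t\ge3$ is at most the second term of the bound quoted in Section 2.2.

Compared with [6], the gain comes from keeping $q$ in both halves of Eq. (3). The recurrence $\epsilon_{t+1}+c\epsilon_{t+1}^2\le\epsilon_t$ alone cannot give a bound independent of $\epsilon_1$, since it can be run backwards with equality from any value of $\epsilon_t$. This matters here because [12] chooses $\mathbf w_0$ at random.

#### 3.3.2 Explicit Step Counts

The counts printed in [12, Theorem 3.1] are those of the next theorem, with $R_{max}$ in place of $\rho$.

**THEOREM 3.2.** *Let $\rho>0$ satisfy $\|\mathbf a_i-\mathbf a_j\|\le2\rho$ for all $i,j$, and let $0<\epsilon\le M$. For every starting point:*

- *If $\epsilon>16\rho^2/\lambda$, then $T\le\log_2\dfrac{M\lambda}{4\rho^2}$.*
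- *If $\epsilon\le16\rho^2/\lambda$, then $T\le\log_2\dfrac{M\lambda}{4\rho^2}+\dfrac{32\rho^2}{\lambda\epsilon}-1$.*

PROOF. Put $x=8\rho^2/(\lambda\epsilon)$. Theorem 3.1 gives $T\le1+\lceil x\rceil$. The logarithm in the statement equals $\log_2\frac{2M}{x\epsilon}$, which is at least $1-\log_2x$.

In the first case $x<1/2$, so $T\le2$ and the logarithm exceeds $2$.

In the second case $x\ge1/2$, and the stated count is at least $4x-\log_2x$. For $x\le1$, this is at least $2=1+\lceil x\rceil$. For $x>1$, it is at least $3x>x+2>1+\lceil x\rceil$. $\square$

The hypothesis on $\rho$ holds in each of the following cases.

1. **Any subgradient bound.** Any $\rho$ with $\|\mathbf a_t\|\le\rho$ for all $t$ qualifies. This is the property of $R_{max}$ on which the proof in [12] relies.
2. **Averaged loss.** Suppose $R_{emp}$ keeps the factor $1/n$ from Eq. (2) of [12], instead of absorbing it into $C_p$. The same proof applies with $D=\sqrt2R_{max}$, so $\rho=R_{max}$ qualifies with its printed definition.
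3. **Summed loss.** For $R_{emp}$ as in Section 3.1, $\rho=nR_{max}/\sqrt2$ always qualifies.

The condition $\epsilon\le M$ excludes only a trivial range. Since $J\ge0$ and $J(\mathbf 0)\le M$, the zero vector is already an $\epsilon$-accurate solution when $\epsilon>M$. Theorem 3.1 bounds $T$ in that range too.

## 4. EXAMPLES

This section shows that neither correction can be omitted. It is not used in the proofs above. Both examples have the summed loss, all labels $+1$, $C=0$, and $\beta_i=B=C_p=\gamma_p=1$. Thus $\lambda=1$.

### 4.1 Large Tolerance

Take one example with both views equal to the scalar $1$. Then $M=2$, and $\rho=\sqrt2$ bounds the subgradients. For $\epsilon>32$, the first count would be $\log_2(2/8)=-2$. Some upper limit on $\epsilon$ is therefore necessary, even with a valid subgradient bound.

### 4.2 The Printed Constant

We adapt the chain construction familiar from lower bounds for first-order methods [9]. Let $\mathbf e_1,\dots,\mathbf e_{32}$ be the standard basis of $\mathbf R^{32}$, let $\mathbf e_{33}=\mathbf 0$, and put $\mathbf u_j=\mathbf e_j-\mathbf e_{j+1}$. For each $j\le32$, take $k=2^{13}$ examples with both views equal to $\mathbf u_j$. Then
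$$J(\mathbf w)=\tfrac12\|\mathbf w\|^2+k\sum_{p=1}^2\sum_{j=1}^{32}\max\{0,\,1-\langle\mathbf w^{(p)},\mathbf u_j\rangle\},$$
with $R_{max}^2=2$ and $M=2^{19}$. The printed counts are $16$ for $\epsilon=33$ (first case) and $17$ for $\epsilon=32$ (second case). We show that $T\ge32$ in both cases, from every $\mathbf w_0$ with coordinates in $(-\frac12,\frac12)$.

Call a hinge active if its margin is below $1$. Let $V_t$ be the space of vectors with both blocks in the span of $\mathbf e_1,\dots,\mathbf e_t$. All hinges are active at $\mathbf w_0$. If $t<32$ and all hinges with $j>t$ are active at $\mathbf w_t$, then $\mathbf a_{t+1}\in V_{t+1}$, because $\sum_{j>t}\mathbf u_j=\mathbf e_{t+1}$.

If $\mathbf a_1,\dots,\mathbf a_{t+1}\in V_{t+1}$, then $\mathbf w_{t+1}\in V_{t+1}$, because projecting onto this space preserves the cuts and shortens any vector outside it. The hinges with $j>t+1$ then have margin $0$ at $\mathbf w_{t+1}$, so they are active. By induction, $\mathbf w_t\in V_t$ for $1\le t\le31$.

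For these $t$, the hinges with $j=32$ give $J(\mathbf w_t)\ge2k$. At the starting point, the loss is $k\sum_p(32-\langle\mathbf w_0^{(p)},\mathbf e_1\rangle)\ge2k$ as well. On the other hand, the vector with both blocks equal to $(32,31,\dots,1)$ has zero loss, so $\min J\le\sum_{j=1}^{32}j^2=11440$. Hence, for $1\le t\le31$,
$$\epsilon_t\ge U_t-\min J\ge16384-11440>33.$$
Both printed counts fail.

## 5. CONCLUSIONS

The $O(1/\epsilon)$ convergence of MVTL-LM follows from two elementary facts: a model grows quadratically around its minimizer, and consecutive models differ by a Lipschitz function. Together they raise the reciprocal of the gap by at least $\lambda/(2D^2)$ per step. This gives a bound independent of the initialization, and it implies both step counts of [12] in their corrected form.
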